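# Submodular Maximization with Pairwise Function Access: The Optimal Ratio under Marginal Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cardinality-constrained maximization of a monotone submodular function that can be evaluated only on sets of at most $k$ elements. Downie, Gharesifard and Smith bounded the performance of their optimistic greedy algorithm using $k$-marginal curvatures. When these are at most $c_k$, their guarantee for large budgets is $1-e^{-(1-c_k)}$. We prove that with pairwise information the same algorithm achieves $1-c_2$. No pairwise algorithm, even a randomized and computationally unbounded one, has a better ratio valid for all budgets. The result follows from an instance-wise bound that contains the earlier one. For each $k\ge3$ and $c_k<1$, we enlarge the earlier exponent by a factor $1+\Omega(1/k)$ and show that this order is tight. At $c_k=0$ we obtain the exact ratio $1-(1-\frac1{k-1})^{k-1}$. Finally, we remove the exponential loss from the guarantee for the pessimistic algorithm.

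## I. Introduction

The greedy algorithm approximates the maximum of a monotone submodular function under a cardinality constraint to within $1-1/e$ [3]. To do so, it evaluates sets as large as the solution. Such values may be unavailable. A planner placing sensors may know the area seen by each sensor and by each pair, but have no model of larger groups.

Downie, Gharesifard and Smith [1], [2] formalized this restriction. Their *optimistic* algorithm estimates the marginal return of an element by its smallest marginal return given one selected element, or given at most $k-1$ of them. The relative error of this estimate is the $k$-marginal curvature. Their main guarantee is $1-e^{-B}$, where $1-B$ is the average curvature along the run. This is at most $1-1/e$, even when pairwise information determines every marginal return exactly. We ask what ratio pairwise information really permits.

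*Statement of Contributions:* Let $n$ be the budget and $c_k$ the largest $k$-marginal curvature of the objective. Our main result, Theorem III.4, holds for every normalized monotone submodular function and implies the bound $1-e^{-B}$ on every run. It gives the pairwise optimistic algorithm the ratio $1-c_2$, which is optimal among all pairwise algorithms. For example, at $c_2=0.1$ the guarantee for large $n$ rises from $0.593$ to $0.9$. We also improve the other two curvature guarantees of [1], without changing the algorithms.

| Algorithm | Guarantee in [1] | This paper |
|---|---|---|
| Pairwise optimistic, $n\to\infty$ | $1-e^{-(1-c_2)}$ | $1-c_2$ (optimal) |
| $k$-wise optimistic, $k\ge3$ | $1-e^{-B}$ | $1-e^{-B(1+(1-c_k)^2/(4k))}$ |
| $k$-wise optimistic, $c_k=0$ | $1-1/e$ | $1-(1-\frac1{k-1})^{k-1}$ (attained) |
| Pessimistic, with $P$ as in (11) | $1-e^{-P}$ | $P-1/n^2$ |

*Related Work:* To our knowledge, [1], [2] give the best previous guarantees in terms of marginal curvature. Their analysis treats the estimate as an approximate value oracle, following [4], [5]. We also use the fact that each estimate is a true marginal return of the same function, which yields an exchange inequality.

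For total curvature $\kappa$ and full function access, greedy achieves $(1-e^{-\kappa})/\kappa$ [6], and the best ratio with polynomially many queries is $1-\kappa/e$ [7]. Recent work treats batch greedy algorithms [8] and queries restricted to feasible sets [9]. In particular, singleton values suffice for the ratio $1-\kappa$ (see [8]). Total curvature is a coarser parameter than ours: $c_2\le\kappa$, and one can have $c_2=0$ with $\kappa=1$. Soma and Yoshida [10] refine total curvature through discrete concavity, assuming full function access.

Steel [11] and Pardi and Goldman [12] proved that greedy is optimal for phylogenetic diversity. The rooted form of their result is an instance of our case $c_2=0$. Our proofs use two familiar ideas. One is to credit selected elements with their value on top of an optimal set [6]. The other is to delete optimal elements as greedy elements arrive, as in the analysis of extendible systems [13].

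## II. Problem Definition and Inapproximability

Let $X$ be finite and let $f:2^X\to\mathbb R_{\ge0}$. Write $f(A|S)=f(A\cup S)-f(S)$, $S+x=S\cup\{x\}$ and $(t)_+=\max\{t,0\}$. We omit braces around singletons. Throughout, $f$ is normalized, monotone and submodular. That is, $f(\emptyset)=0$, and $f(x|A)\ge f(x|S)\ge0$ whenever $A\subseteq S$. For $2\le n\le|X|$, let $S^*$ be an optimal solution of

$$\max\{f(S):S\subseteq X,\ |S|\le n\}.\tag{1}$$

**Definition II.1** ($k$-wise Algorithms [1])**.** For $k\ge2$, the class $\Pi_{k\text{-wise}}$ consists of the algorithms for (1) that evaluate $f$ only on sets of at most $k$ elements. For $k=2$ they are called pairwise.

Such an algorithm can compute the upper estimate

$$\bar f_k(x|S)=\min_{A\subseteq S,\ |A|<k}f(x|A)\ \ge\ f(x|S).\tag{2}$$

**Definition II.2** ($k$-Marginal Curvature [1])**.** For $x\in X$ and $S\subseteq X$, let

$$c_k(x|S)=1-\frac{f(x|S)}{\bar f_k(x|S)},$$

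with $c_k(x|S)=0$ if the denominator vanishes. We write $c_k=\max_{x,S}c_k(x|S)$.

Since $\bar f_k\le\bar f_2$, we have $0\le c_k(x|S)\le c_2(x|S)\le1$.

We first record the limit that our main theorem will match. The construction adds a modular term to that of [1, Proposition II.2].

**Proposition II.3.** *Let $c\in[0,1]$, $2\le k\le n$ and $\varepsilon\in(0,1)$. For every possibly randomized $\pi\in\Pi_{k\text{-wise}}$, there is a function $f$ with $c_2\le c$ on which the output $S^\pi$ satisfies*

$$\mathbb E f(S^\pi)\le\Big(1-c+\frac{ck}{n}+\varepsilon\Big)f(S^*).$$

*Proof.* Take $|X|\ge n/\varepsilon$, draw a uniformly random $n$-element set $V^*\subseteq X$, and put

$$f(S)=(1-c)|S|+c\min\{|S\setminus V^*|,k\}+c|S\cap V^*|.$$

Each summand is normalized, monotone and submodular. For $x\notin S$ we have $1-c\le f(x|S)\le1$, so $c_2\le c$.

If $|S|\le k$, then $f(S)=|S|$. Hence $S^\pi$ is independent of $V^*$, and $\mathbb E|S^\pi\cap V^*|\le n^2/|X|\le\varepsilon n$. Some fixed $V^*$ therefore gives $\mathbb Ef(S^\pi)\le(1-c)n+ck+\varepsilon n$, while $f(V^*)=n$. ∎

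## III. Pairwise Algorithms

### A. Optimistic Algorithm

Starting from $S_0=\emptyset$, the $k$-wise optimistic algorithm of [1] selects

$$x_i\in\arg\max_{x\in X\setminus S_{i-1}}\bar f_k(x|S_{i-1}),\qquad S_i=S_{i-1}+x_i\tag{3}$$

for $i=1,\dots,n$, breaking ties arbitrarily. Our main interest is $k=2$, but the argument works for every $k\ge2$. Define

$$r_i=\bar f_k(x_i|S_{i-1}),\qquad \beta_i=1-c_k(x_i|S_{i-1}),\qquad g_i=f(x_i|S_{i-1})=\beta_ir_i.$$

Note that $\beta_i=1$ for $i\le k$. The estimates cannot increase as the selected set grows, so (2) and (3) give

$$r_1\ge\dots\ge r_n,\qquad f(z|S_{i-1})\le r_i\quad\text{for all }z\in X.\tag{4}$$

In this notation, the guarantee of [1, Corollaries III.4 and III.8] is

$$f(S_n)\ge(1-e^{-B})f(S^*),\qquad B=\frac1n\sum_{i=1}^n\beta_i.\tag{5}$$

**Example III.1.** Let $X$ be a set of vertices in a rooted tree with nonnegative edge lengths. Let $h(S)$ be the length of the union of the paths from the root to $S$. The part of the path to $x$ covered by $S$ is covered by a single member of $S$, so $h$ has $c_2=0$. Its total curvature can equal $1$, since one path may contain another. Greedy is optimal here [11], [12], but (5) certifies only $1-1/e$.

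More generally, if $f$ satisfies $(1-c)h(x|S)\le f(x|S)\le h(x|S)$ for all $x$ and $S$, then $f$ has $c_2\le c$.

### B. An Exchange Inequality

The first lemma says that if $z$ would make a selected element nearly redundant, then $z$ is itself nearly redundant after that selection.

**Lemma III.2** (Exchange)**.** *For every iteration $j$ of (3) and every $z\in X$,*

$$f(z|S_j)\le f(x_j|z).$$

*Proof.* We may assume $z\notin S_j$. Choose $Y\subseteq S_{j-1}$ with $|Y|<k$ and $f(z|Y)=\bar f_k(z|S_{j-1})$. The selection rule gives $f(z|Y)\le r_j$. The set $Y$ is also admissible in the minimum defining $r_j$, so $r_j\le f(x_j|Y)$. Expanding $f(\{z,x_j\}|Y)$ in both orders gives

$$f(z|Y+x_j)=f(x_j|Y+z)+f(z|Y)-f(x_j|Y)\le f(x_j|Y+z).$$

By submodularity, the left side is at least $f(z|S_j)$ and the right side is at most $f(x_j|z)$. ∎

We use this to sharpen the usual inequality $f(S^*)\le f(S_{i-1})+nr_i$. Fix an iteration $i$. For any chain $S^*=T_0\supseteq T_1\supseteq\dots\supseteq T_{i-1}$, put

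$$\Phi_j=f(S_j\cup T_j)-r_i|T_j|.$$

Then $\Phi_0\ge f(S^*)-nr_i$. Submodularity and (4) give $\Phi_{i-1}\le f(S_{i-1})$. Hence

$$f(S^*)\le f(S_{i-1})+nr_i-\sum_{j=1}^{i-1}(\Phi_j-\Phi_{j-1}).\tag{6}$$

We will choose the chain so that each increment is large. The relevant curvatures are those of the selected elements:

$$\gamma_j=1-\max_{T\subseteq S^*}c_2(x_j|S_{j-1}\cup T).$$

Clearly $\gamma_j\ge1-c_2\ge0$, and the choice $T=\emptyset$ shows that $\gamma_j\le\beta_j$.

**Lemma III.3.** *For every iteration $i$,*

$$f(S^*)\le f(S_{i-1})+\Big(n-\sum_{j<i}\gamma_j\Big)r_i.$$

*Proof.* By (6), it suffices to choose each $T_j$, for $j<i$, so that $\Phi_j-\Phi_{j-1}\ge\gamma_jr_i$. Given $T_{j-1}$, let

$$H=S_{j-1}\cup T_{j-1},\qquad q=\bar f_2(x_j|H).$$

The definition of $\gamma_j$ gives $f(x_j|H)\ge\gamma_jq$.

Case 1 ($q\ge r_i$): Set $T_j=T_{j-1}$. Then $\Phi_j-\Phi_{j-1}=f(x_j|H)\ge\gamma_jr_i$.

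Case 2 ($q<r_i$): Every $A\subseteq S_{j-1}$ with $|A|\le1$ has $f(x_j|A)\ge r_j\ge r_i>q$. Thus $q=f(x_j|z)$ for some $z\in T_{j-1}$. Set $T_j=T_{j-1}\setminus\{z\}$. Submodularity and Lemma III.2 give $f(z|S_j\cup T_j)\le q$. Therefore

$$\Phi_j-\Phi_{j-1}=f(x_j|H)-f(z|S_j\cup T_j)+r_i\ge r_i-(1-\gamma_j)q\ge\gamma_jr_i.$$

Both cases remain valid when $x_j\in S^*$. ∎

### C. Optimistic Algorithm Approximation Performance

**Theorem III.4.** *Let $f$ be normalized, monotone and submodular, and let $k\ge2$. Every run of the $k$-wise optimistic algorithm satisfies*

$$f(S_n)\ge\left[1-\prod_{i=1}^n\left(1-\frac{\beta_i}{n-\sum_{j<i}\gamma_j}\right)\right]f(S^*).\tag{7}$$

*In particular,*

$$f(S_n)\ge\Big(\frac1n\sum_{i=1}^n\gamma_i\Big)f(S^*)\ge(1-c_2)f(S^*).\tag{8}$$

*Proof.* Let $E_i=f(S^*)-f(S_i)$ and $N_i=n-\sum_{j<i}\gamma_j$. For $i\le n$ we have $N_i\ge1\ge\beta_i$. Lemma III.3 gives $r_i\ge E_{i-1}/N_i$, so

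$$E_i=E_{i-1}-\beta_ir_i\le(1-\beta_i/N_i)E_{i-1}.$$

The factors are nonnegative, and iterating proves (7).

Since $\beta_i\ge\gamma_i$, the $i$th factor is at most $N_{i+1}/N_i$. The product is therefore at most $N_{n+1}/N_1=1-\frac1n\sum_i\gamma_i$, which proves (8). ∎

Replacing every $\gamma_j$ in (7) by zero and using $1-t\le e^{-t}$ recovers (5). Combining (8) with Proposition II.3, as $n\to\infty$ and $\varepsilon\to0$, settles the pairwise problem.

**Corollary III.5.** *Let $c\in[0,1]$. The largest ratio that a pairwise algorithm can guarantee for all $n$ and all functions with $c_2\le c$ is exactly $1-c$. The optimistic algorithm attains it. For each fixed $n$, its guarantee is within $2c/n$ of the best possible.*

**Remark III.6.** The quantities $\gamma_j$ involve sets that the run does not visit. Some dependence of this kind is necessary, because (8) is false with $\beta_i$ in place of $\gamma_i$. For coverage by $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ with $n=2$, a run starting with $\{2,3\}$ has $\beta_1=\beta_2=1$ and ratio $3/4$. Disjoint copies give the same conclusion for every even $n$.

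### D. Extension to $k$-wise Information

Theorem III.4 already measures the benefit of larger queries when $c_2<1$.

**Corollary III.7.** *Suppose $c_2<1$, and let $\beta=\min_i\beta_i\ge1-c_k$. The $k$-wise optimistic algorithm satisfies*

$$f(S_n)\ge\Big(1-c_2^{\,\beta/(1-c_2)}\Big)f(S^*).$$

*Proof.* Put $b=1-c_2$, $p=\beta/b\ge1$ and $y_i=b/(n-b(i-1))\le1$. By Bernoulli's inequality, the $i$th factor in (7) is at most $1-py_i\le(1-y_i)^p$. The product $\prod_i(1-y_i)$ telescopes to $c_2$. ∎

For $k\ge n$, algorithm (3) is the classical greedy algorithm and $\beta=1$. Its ratio is thus at least $1-c_2^{1/(1-c_2)}$.

A function can have $c_2=1$ while $c_k$ is small. For such functions we allow the chain in (6) to lose up to $k-1$ elements per step.

**Lemma III.8.** *Let $\ell=k-1$ and $b=1-c_k$. For every iteration $i$,*

$$f(S^*)\le f(S_{i-1})+nr_i-b\sum_{j<i}\big(g_j-\ell(r_j-r_i)\big)_+.$$

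*Proof.* Given $T_{j-1}$, put $H=S_{j-1}\cup T_{j-1}$. Choose $W\subseteq H$ with $|W|\le\ell$ attaining $q=\bar f_k(x_j|H)=f(x_j|W)$. Then $f(x_j|H)\ge bq$. Let $A=W\setminus S_{j-1}\subseteq T_{j-1}$. We compare two choices of $T_j$.

The choice $T_j=T_{j-1}$ increases $\Phi$ by $\Delta_1=f(x_j|H)\ge bq\ge0$.

For the choice $T_j=T_{j-1}\setminus A$, submodularity and (4) give

$$f(A|S_j\cup T_j)\le f(A|S_j)=f(A|S_{j-1})+f(x_j|S_{j-1}\cup A)-g_j\le|A|r_j+q-g_j.$$

Since $r_j\ge r_i$, this choice changes $\Phi$ by

$$\Delta_2=f(x_j|H)-f(A|S_j\cup T_j)+|A|r_i\ge g_j-\ell(r_j-r_i)-(1-b)q.$$

Take the better choice. Its increment is nonnegative, and it is at least

$$(1-b)\Delta_1+b\Delta_2\ge b\big(g_j-\ell(r_j-r_i)\big).$$

Now apply (6). ∎

**Theorem III.9.** *For $k\ge3$, every run of the $k$-wise optimistic algorithm satisfies*

$$f(S_n)\ge\left[1-\exp\left(-B\Big(1+\frac{(1-c_k)^2}{4k}\Big)\right)\right]f(S^*),\tag{9}$$

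*with $B$ as in (5). If $c_k=0$, then*

$$f(S_n)\ge\left[1-\Big(1-\frac1{k-1}\Big)^{k-1}\right]f(S^*).\tag{10}$$

Thus (5) improves strictly whenever $c_k<1$. The next result limits any further improvement for this algorithm.

**Proposition III.10.** *Let $\rho_k(c)$ be the infimum of $f(S_n)/f(S^*)$ over all budgets, all nonzero functions with $c_k\le c$, and all runs of (3). For $k\ge3$,*

$$\rho_k(0)=1-\Big(1-\frac1{k-1}\Big)^{k-1}.$$

*For $k\ge4$ and $0<c<1$,*

$$1-e^{-(1-c)\left(1+\frac{(1-c)^2}{4k}\right)}\le\rho_k(c)\le1-e^{-(1-c)\left(1+\frac2{k-3}\right)}.$$

Both proofs are in the Appendix. It follows that, for each fixed $c<1$, the worst-case ratio is $1-e^{-(1-c)}+\Theta(1/k)$.

## IV. Pairwise Algorithms under Supermodularity of Conditioning

A function has *supermodularity of conditioning* if

$$f(S|A)-f(S|A\cup C)\ge f(S|A')-f(S|A'\cup C)$$

for all $S\subseteq X$, $A\subseteq A'\subseteq X$ and $C\subseteq X\setminus A'$. For such functions, [1, Theorem IV.3], building on [14], gives

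$$f(x|S)\ge\underline f(x|S):=f(x)-\sum_{y\in S}\big(f(x)-f(x|y)\big)\qquad(x\notin S).$$

The *pessimistic* algorithm is (3) with $\underline f$ in place of $\bar f_k$. The $2$-cardinality curvature $\tau$ is the least number in $[0,1]$ such that $f(x|y)\ge(1-\tau)f(x)$ for all $x\ne y$. The ratio proved in [1, Corollary IV.7] is $1-e^{-P}$, where

$$P=\frac1n\Big(2+\sum_{i=3}^n\big(1-(i-1)\tau\big)_+\Big).\tag{11}$$

**Theorem IV.1.** *If $f$ has supermodularity of conditioning, the pessimistic algorithm satisfies*

$$f(S_n)\ge\Big(P-\frac1{n^2}\Big)f(S^*).$$

*Proof.* Let $v_1\ge\dots\ge v_n$ be the $n$ largest singleton values, so that $F:=f(S^*)\le\sum_iv_i$. Put $b_i=(1-(i-1)\tau)_+$. At iteration $i$, some available $x$ has $f(x)\ge v_i$, and $\underline f(x|S_{i-1})\ge(1-(i-1)\tau)f(x)$. The selection rule and monotonicity therefore give $f(x_i|S_{i-1})\ge b_iv_i$.

If $\tau\le1/n$, Chebyshev's sum inequality gives

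$$f(S_n)\ge\Big(\frac1n\sum_ib_i\Big)\sum_iv_i\ge\Big(P-\frac\tau n\Big)F\ge\Big(P-\frac1{n^2}\Big)F.$$

Suppose $\tau>1/n$. Let $\mu$ be the mean of $b_3,\dots,b_n$, with $\mu=0$ if $n=2$. Since $b_i\le1-(i-1)/n$, we have $2\mu\le1-1/n$. The first two iterations are exact greedy steps, so $f(x_1)=v_1$ and $f(x_2|x_1)\ge(F-v_1)/n$. Applying Chebyshev's inequality to the remaining iterations gives

$$f(S_n)\ge v_1+\frac{F-v_1}{n}+\mu(F-2v_1).$$

The coefficient of $v_1$ is nonnegative, and $v_1\ge F/n$. Substituting $F/n$ for $v_1$ yields $(P-1/n^2)F$. ∎

The improvement is strict for all $n$ and $\tau$. Indeed, $2/n\le P\le1$ implies $P-(1-e^{-P})\ge P^2/3>1/n^2$. For small $\tau$, the new bound is nearly optimal among deterministic algorithms.

**Proposition IV.2.** *Let $0\le\tau\le1/(2n-1)$. For every deterministic pairwise algorithm $\pi$, some function with supermodularity of conditioning and $2$-cardinality curvature $\tau$ satisfies $f(S^\pi)\le\frac{P}{1-\tau}f(S^*)$.*

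*Proof.* Let $|X|=2n$. For an $n$-element set $V^*\subseteq X$, define

$$f(S)=|S|-\tau\binom{|S|}2+\tau\binom{(|S\cap V^*|-1)_+}2.$$

For $x\notin T$ we have $f(x|T)\ge1-\tau|T|\ge0$. Also $f(x)=1$ and $f(x|y)=1-\tau$ for $x\ne y$.

Let $I(x,y|T)=f(x|T)-f(x|T+y)$. For $x\ne y$, this is zero if $T$ contains $x$ or $y$. It is also zero if $x,y\in V^*$ and $T$ meets $V^*$. Otherwise it equals $\tau$. Thus $f$ is submodular. Since $I(x,x|T)=f(x|T)$, every $I(x,y|T)$ is nonincreasing in $T$. For $S=\{s_1,s_2,\dots\}$ and $C=\{z_1,z_2,\dots\}$, telescoping gives

$$f(S|A)-f(S|A\cup C)=\sum_{i,j}I\big(s_i,z_j\,\big|\,A\cup\{s_1,\dots,s_{i-1},z_1,\dots,z_{j-1}\}\big).$$

This is nonincreasing in $A$, so $f$ has supermodularity of conditioning.

The pairwise information does not depend on $V^*$, so we may choose $V^*$ disjoint from $S^\pi$. Then $f(S^\pi)\le n-\tau\binom n2\le nP$, whereas $f(V^*)=n-\tau(n-1)\ge n(1-\tau)$. ∎

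## V. Time Complexity

Both pairwise algorithms update each estimate with one new pair evaluation per iteration [1, Section V]. The optimal ratio $1-c_2$ is therefore attained with $\mathcal O(|X|\cdot n)$ evaluations and arithmetic operations, without knowledge of $c_2$.

For $k\ge4$, no polynomial-time algorithm achieves the analogous ratio $1-c_k$ unless $\mathrm P=\mathrm{NP}$. In a coverage problem with three-element sets, whatever part of a set is covered by $S$ is covered by at most three members of $S$. Hence $c_k=0$, and an algorithm with ratio $1$ would decide Exact Cover by 3-Sets, which is NP-complete [15].

## VI. Conclusions and Future Work

The optimal ratio for pairwise access under $2$-marginal curvature $c_2$ is $1-c_2$, and the optimistic algorithm attains it. For larger $k$, we determined the order of that algorithm's advantage over $1-e^{-(1-c_k)}$, and its exact ratio at zero curvature. We also showed that the pessimistic algorithm achieves the exponent of its earlier guarantee, up to $1/n^2$.

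We have not determined $\rho_k(c)$ exactly for $k\ge3$ and $0<c<1$. Nor do we know the best pairwise ratio under supermodularity of conditioning when $n\tau$ is large. Another question is whether $1-c_2$ can be attained efficiently under a matroid constraint.

## Appendix

### Proof of Theorem III.9

Write $c=c_k$, $b=1-c$ and $\ell=k-1\ge2$. If $c=1$, then (9) is (5). Assume $c<1$, so that $\beta_i\ge b>0$ for all $i$ and $B\ge b$.

*Step 1: Interpolation.* Let $u_i=\frac1n\sum_{j\le i}\beta_j$, so that $u_0=0$ and $u_n=B$. Define

$$R(u)=nr_i\quad\text{for }u\in[u_{i-1},u_i),\qquad E(u)=f(S^*)-\int_0^uR(s)\,ds.$$

Then $E(u_i)=f(S^*)-f(S_i)$.

Fix $u\in[u_{i-1},u_i)$ and put $\varphi(s)=bR(s)-\ell(R(s)-R(u))$. For $j<i$, the inequalities $\beta_j\ge b$ and $r_j\ge r_i$ give

$$\int_{u_{j-1}}^{u_j}\varphi(s)_+\,ds=\big(bg_j-\ell\beta_j(r_j-r_i)\big)_+\le b\big(g_j-\ell(r_j-r_i)\big)_+.$$

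By Lemma III.8, these integrals sum to at most $R(u)-E(u_{i-1})$. On $[u_{i-1},u]$ we have $0\le\varphi=bR\le R$, so the integral there is at most $E(u_{i-1})-E(u)$. Consequently, for $0\le v\le u$,

$$\int_v^u\varphi(s)\,ds\le\int_0^u\varphi(s)_+\,ds\le R(u)-E(u).\tag{12}$$

*Step 2: Progress on one interval.* Fix $v\ge0$ and $0<h\le1/\ell$ with $v+h\le B$. Let $D(t)=E(v)-E(v+t)$. This function is continuous and piecewise linear, with $D'(t)=R(v+t)$ away from finitely many points. Taking $u=v+t$ in (12) gives

$$(b-\ell)D(t)+\ell tD'(t)\le D'(t)-E(v)+D(t).$$

For $Z(t)=E(v)-(\ell+c)D(t)$, this is equivalent to

$$(1-\ell t)Z'(t)+(\ell+c)Z(t)\le0.$$

Hence $Z(t)(1-\ell t)^{-1-c/\ell}$ is nonincreasing on $[0,h)$. By continuity, $Z(h)\le E(v)(1-\ell h)^{1+c/\ell}$. Rearranging,

$$E(v+h)\le\theta(h)E(v),\qquad\theta(h):=1-\int_0^h(1-\ell t)^{c/\ell}\,dt\ge0.\tag{13}$$

If $c=0$, then $B=1$ and $\theta(1/\ell)=1-1/\ell$. Applying (13) to $\ell$ consecutive intervals proves (10).

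*Step 3: General curvature.* Let $m=\lceil\ell B/b\rceil$ and $h=B/m$. Since $B\ge b$, we have $m\le kB/b$, and so

$$b/k\le h\le b/\ell\le b/2.$$

We claim that $(1-\ell t)^{c/\ell}\ge1-ct-\ell t^2/2$ for $0\le t\le h$. This is immediate for $c=0$. For $c>0$, use $1-\ell t\ge c$ and $-\ln(1-y)\le y+\frac{y^2}{2(1-y)}$ to obtain

$$(1-\ell t)^{c/\ell}\ge1+\frac c\ell\ln(1-\ell t)\ge1-ct-\frac{c\ell t^2}{2(1-\ell t)}\ge1-ct-\frac{\ell t^2}2.$$

Integrating and using $\ell h\le b$ gives

$$\theta(h)\le1-h+\frac{ch^2}2+\frac{bh^2}6=1-h+\frac{h^2}2-\frac{bh^2}3.$$

Since $e^{-h}\ge1-h+h^2/2-h^3/6$ and $h\le b/2$, it follows that

$$\theta(h)\le e^{-h}-\frac{bh^2}4\le e^{-h}\Big(1-\frac{bh^2}4\Big)\le e^{-h(1+bh/4)}.$$

Applying (13) to $m$ consecutive intervals and using $h\ge b/k$ proves (9). ∎

### Proof of Proposition III.10

The lower bounds follow from Theorem III.9 and $B\ge1-c_k$. For the upper bounds, we start from the standard grid example for greedy coverage (see [16]). We add a truncation that small queries can detect only in part.

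*Construction.* If $c=0$, let $m=k-1$ and $L=0$. If $c>0$, let $m=\lfloor k/2\rfloor$ and $L=\lceil k/2\rceil$. In both cases $2\le m\le k-1$ and $L+m\le k$. Put

$$b=1-c,\qquad\sigma=\frac{m-1}{m-c},\qquad w_j=\frac{\sigma^{j-1}}{m-c}\quad(1\le j\le m).$$

Then $bw_j=\sigma^{j-1}-\sigma^j$.

Take $G$ disjoint $m\times m$ grids, in which the cell in row $a$ and column $j$ has weight $w_j$. The ground set consists of all rows, all columns, and disjoint sets $Y_1,\dots,Y_m$ of $L$ auxiliary elements each. Let $O$ be the set of rows and $Y=\bigcup_aY_a$.

Rows and columns cover their own cells, and auxiliary elements cover none. Let $h_a(T)$ be the weight of the cells with row index $a$ covered by $T$, summed over all grids. Let $h=\sum_ah_a$. With $M=2k$, define

$$f(T)=\sigma^m|T\cap O|+M|T\cap Y|+b\,h(T)+c\sum_{a=1}^m\min\{LM,\ h_a(T)+M|T\cap Y_a|\}.$$

Truncation at a nonnegative constant preserves monotone submodularity, so $f$ is normalized, monotone and submodular. The budget is $n=mL+mG$.

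*Curvature.* The marginal return of an unselected auxiliary element lies in $[M,(1+c)M]$. Since $M\ge b(1+c)M$, its marginal curvatures are at most $c$.

Now let $x\notin T$ be a row or a column. Put $p=\sigma^m$ for a row and $p=0$ for a column. For every $A\subseteq T$,

$$p+b\,h(x|A)\le f(x|A)\le p+h(x|A).$$

At most $m\le k-1$ members of $T$ share a cell with $x$. Taking $A$ to consist of these gives $h(x|A)=h(x|T)$. Therefore

$$\bar f_k(x|T)\le p+h(x|T)\le f(x|T)/b,$$

and $c_k\le c$.

*A run of the algorithm.* Every row or column covers weight at most $mw_1\le2$ and has value at most $3<M$. The algorithm therefore selects all of $Y$ first. We claim that it can then select all columns, in nondecreasing order of column index.

If $|T|\le k$, then $h_a(T)\le M$. On such sets, the $a$th minimum in $f$ equals $LM$ when $Y_a\subseteq T$, and equals its second argument otherwise.

Suppose the selected set $S$ consists of $Y$, all columns of index below $j$, and a proper subset of the columns of index $j$.

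- Let $x$ be an unselected column, of index $j'\ge j$. None of its cells is covered by $S$. If $c>0$, a set of fewer than $k$ elements contains at most one whole $Y_a$, because $2L\ge k$. The set $Y_1$ is admissible and contains one. Hence $\bar f_k(x|S)=(m-c)w_{j'}=\sigma^{j'-1}$. The same formula holds when $c=0$.
- Let $x$ be a row of index $a$. Let $A$ consist of $Y_a$ and the first $j-1$ columns of its grid. Then $|A|\le L+m-1<k$, so

$$\bar f_k(x|S)\le f(x|A)=\sigma^m+b\sum_{t=j}^mw_t=\sigma^{j-1}.$$

An unselected column of index $j$ is therefore a maximizer in (3), which proves the claim.

*The ratio.* This run has value $mG(1-\sigma^m)+(1+c)mLM$. The set $O$ is feasible and has value at least $mG$. Letting $G\to\infty$ gives $\rho_k(c)\le1-\sigma^m$.

For $c=0$, this equals $1-(1-\frac1{k-1})^{k-1}$. For $c>0$, we have $m-1\ge(k-3)/2$, and so

$$\sigma^m=\Big(1+\frac b{m-1}\Big)^{-m}\ge e^{-bm/(m-1)}\ge e^{-b\left(1+\frac2{k-3}\right)}.$$

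This is the claimed upper bound. ∎
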